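# On Weakly Learning Monotone DNF Formulas from Statistical Queries

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how well a monotone DNF formula over $\{0,1\}^n$ can be predicted under the uniform distribution by an algorithm that uses statistical queries. Error $1/2-\Omega((\log n)/\sqrt n)$ is known to be achievable in polynomial time for every monotone function, however complex. We prove that having a small DNF formula gives such algorithms no further help. For every fixed $\epsilon>0$ and all large $n$, achieving error below $1/2-2(\log_2 n)/\sqrt n$ on monotone DNF formulas with $n^{1+\epsilon}$ terms requires either $n^{\Omega(\log n/(\log\log n)^2)}$ statistical queries or a tolerance as small as the inverse of this quantity. The advantage over random guessing is optimal up to a constant factor, and the exponent is optimal up to a factor of $O((\log\log n)^2)$. The previous lower bound for monotone DNF was $n^{\omega(1)}$, for reaching error $1/100$. Our result is unconditional and answers, for statistical query algorithms, a question raised by Blum, Burch, and Langford.

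## 1. Introduction

A *monotone DNF formula* is an OR of *terms*, each an AND of unnegated variables. For a target $f:\{0,1\}^n\to\{0,1\}$, the *error* of a hypothesis $h$ is $\Pr[h(x)\ne f(x)]$ for uniform $x$, and its *advantage* is $1/2$ minus its error. We allow randomized hypotheses, which we regard as functions into $[0,1]$.

The algorithms we consider see the target through Kearns's *statistical query* oracle $STAT$ [10]. Given any function $\psi:\{0,1\}^n\times\{0,1\}\to[-1,1]$, this oracle returns $\mathbf E[\psi(x,f(x))]$ to within an additive *tolerance* $\tau$. The model captures algorithms that use random examples only to estimate averages. Our lower bound places no limit on computation or on the form of the hypothesis. It does not allow membership queries, with which monotone DNF formulas are easy to learn [1].

Blum, Burch, and Langford [2] showed that a constant or the majority function has advantage $\Omega(1/\sqrt n)$ on any monotone target. They also showed that polynomially many examples cannot guarantee advantage $\omega((\log n)/\sqrt n)$. O'Donnell and Wimmer [13] closed the gap by adding the $n$ single variables to the list of hypotheses. Both algorithms need only statistical queries.

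The hard targets of [2] are monotone DNF formulas, but they have more terms than the learner has examples. The authors therefore singled out the case of small formulas as their main open problem. They observed that no better guarantee was known for it than the one for arbitrary monotone functions.

There was reason to hope for much more. Polynomial-size DNF formulas can be learned to any constant error in time $n^{O(\log n)}$ [16], and the low-degree algorithm [11] does this with statistical queries. Monotone formulas with $2^{O(\sqrt{\log n})}$ terms can be learned to any constant error in polynomial time [14]. Moreover, the statistical query lower bound for general DNF [3] hides a few relevant variables among many. A monotone function cannot do this, since each variable's influence equals its correlation with the label.

Hardness results have accordingly come first for larger classes. Dachman-Soled et al. [6] ruled out advantage $n^{-1/2+\epsilon}$ for polynomial-size monotone circuits, assuming one-way functions. Feldman, Lee, and Servedio [8] proved statistical query lower bounds for learning monotone formulas of depth three to high accuracy, and of depth four to a certain advantage $o(1)$. Recently Foroughmand-Araabi and Goliaei [9] reached depth two, with an $n^{\omega(1)}$ bound for learning monotone DNF to error $1/100$. This leaves room for an efficient learner with constant advantage.

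In this paper we determine the best advantage. For monotone DNF formulas with $n^{1+\epsilon}$ terms it is $\Theta((\log n)/\sqrt n)$, whether the learner makes $O(n)$ queries of tolerance $n^{-2}$ or $n^{c\log n/(\log\log n)^2}$ queries of correspondingly small tolerance (Theorems 1 and 6). Here $c>0$ depends on $\epsilon$. For formulas with $s\le n$ terms we obtain bounds that match up to a factor of $s^{\epsilon}\sqrt{\log n}$ (Corollary 7).

Our targets hide which variables act together. As in [9], the target is a disjunction of rarely satisfied monotone *gates* whose inputs have been secretly permuted. We place the gates on overlapping sets of variables given by a Reed–Solomon code, as in the designs of Nisan and Wigderson [12]. Any $j$ positions of a random codeword are independent, so the gate's Fourier coefficients of degree at most $j$ reveal nothing about the secret. Coefficients of degree above $d$ have too many possible locations to be found. What we need, roughly, is a small monotone DNF formula with *no coefficients between degrees $j$ and $d$*. We construct one with $j=O(\log\log n)$ and $d=\Omega(\log n/\log\log n)$.

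The gate is assembled from random DNF formulas like those of Talagrand [15] and of [2]. Matching moments is a standard route to statistical query lower bounds (see [7]). The fixed-point argument by which we match them follows the one used for spherical designs in [4].

We write $\lg$ for $\log_2$ and $|x|$ for the number of ones in $x$. Norms, inner products, means, and variances of functions are taken under the uniform distribution. We put $\chi_A(x)=\prod_{i\in A}(2x_i-1)$ and $\hat\phi(A)=\langle\phi,\chi_A\rangle$. The *degree* of $\phi$ is the largest $|A|$ with $\hat\phi(A)\neq0$.

## 2. Learning a monotone DNF formula

We first record the guarantee that our lower bound will match. It follows easily from a theorem of O'Donnell and Wimmer [13]: for every monotone function of $k$ variables, one of the two constants, the $k$ variables, or their majority has advantage $\Omega((\log k)/\sqrt k)$.

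**Theorem 1** *Let $n$ be sufficiently large, let $s\ge1$, and let $k=\min\{n,\lceil s\lg(2sn^2)\rceil\}$. In polynomial time, using $O(n)$ statistical queries of tolerance $n^{-2}$, we can learn monotone DNF formulas with at most $s$ terms to error $1/2-\Omega((\log k)/\sqrt k)$.*

**Proof.** The influence of $x_i$, the probability that flipping it changes $f$, equals $\mathbf E[(2f-1)(2x_i-1)]$. Estimate each influence, and keep the variables whose estimate is at least $2n^{-2}$. A term of length $\ell$ contributes at most $2^{1-\ell}$ to the influence of any variable in it. Hence each kept variable lies in a term of length at most $\lg(2sn^2)$, and at most $k$ variables are kept. Add others to make exactly $k$.

The remaining variables have total influence at most $3/n$. Some setting of them therefore yields a monotone function of the $k$ kept variables that is within $3/n$ of $f$. Apply [13] to this function, estimate the errors of the $k+3$ candidate hypotheses, and output the best. The loss in advantage is $O(1/n)$. ■

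## 3. Constructing a gate

Fix an integer $a\ge2$ and let $w$ be a sufficiently large integer. From here on, implied constants may depend on $a$. Put
$$W=w^4,\qquad d=\left\lfloor \frac{w}{100\lg w}\right\rfloor .$$
We construct a formula $g$ on $W$ variables whose complement cannot be told apart, up to degree $d$, from the exponential of a polynomial of much smaller degree.

**Theorem 2** *There are an integer $j=\Theta(\log w)$, a number $1\le R\le 2^{O(\log^2w)}$, and a function $p:\{0,1\}^W\to[-R,R]$ of degree at most $j$, with*
$$\frac1{8w^2}\le\mathbf E p\le2,\qquad \operatorname{Var}p\le\frac94\cdot\frac{(a+1)^2w^2}{W}(\mathbf Ep)^2, \tag{1}$$
*such that the following holds. For every $\mu\in[2^{-(a-1)w},2^{-w}]$ there is a monotone DNF formula $g$ on $W$ variables, with at most $\mu2^{(a+2)w}$ terms, for which the function*
$$\zeta=(1-g)e^{\mu p}-1$$
*satisfies $|\hat\zeta(A)|\le2^{-W/2}$ whenever $|A|\le d$.*

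For $x\in\{0,1\}^W$ let $y=y(x)=2|x|/W$, and call $x$ *central* if $|y-1|\le1/(2w)$. At a central point $1/2\le y^w\le2$. Since $y-1$ is an average of $W$ random signs and $y^m\le e^{m(y-1)}$, we have
$$\Pr[x\text{ is not central}]\le2e^{-w^2/8},\qquad \mathbf E\,y^m\le e^{m^2/(2W)}. \tag{2}$$

A *random $m$-term* is the AND of $m$ variables drawn uniformly with replacement. A given $x$ satisfies it with probability $(y/2)^m$. If we take the OR of a Poisson number of random $w$-terms, with mean $\lambda2^w$, then $x$ satisfies the result with probability $1-e^{-\lambda y^w}$.

The proof of Theorem 2 rests on three lemmas. The first chooses a distribution for $\lambda$ under which this probability, multiplied by that of a random $aw$-term, is almost exactly a polynomial of small degree.

**Lemma 3** *There are a probability distribution $\nu$ on $[w^{-2},4w]$, an integer $j=\Theta(\log w)$, and a polynomial $P$ of degree at most $j$ such that, with $B(z)=\mathbf E_{\lambda\sim\nu}[1-e^{-\lambda z}]$,*
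$$\left|y^{aw}B(y^w)-P(y)\right|\le2^{-w}\qquad\text{for all real } y \text{ with } |y-1|\le\frac1{2w}.$$

Note that $B(z)\ge1/(4w^2)$ for $z\ge1/2$. The second lemma collects routine estimates and is proved in the appendix. The third passes from a random formula to a fixed one.

**Lemma 4** *The function $p(x)=P(y(x))$ satisfies (1), is bounded in absolute value by $R=(2^a+1)(4w)^j$, and has $\|p-y^{aw}B(y^w)\|_2\le2^{1-w}$.*

**Lemma 5** *For this $p$ and every $\mu\in[2^{-(a-1)w},2^{-w}]$, a formula $g$ as in Theorem 2 exists.*

**Proof of Theorem 2.** The function $p$ has degree at most $j$ because $y$ is linear in $x$. Lemmas 4 and 5 give the rest. ■

**Proof of Lemma 3.** We write down a signed mixture of values of $\lambda$ that gives a polynomial. We then replace it by a positive mixture with the same low moments.

Let $D=50w$, $\gamma=1/(8D^2)$, and $\theta=a/(a+1)$. Let $j$ be the least integer with $\theta^j\le\gamma^{a+1}/8$, so that $j=\Theta(\log w)$. For $t>0$ define
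$$r(t)=\frac{(t^{-1/w}-1)^j}{b},\qquad\text{where}\quad b=a\int_0^1t^{a-1}(t^{-1/w}-1)^j\,dt .$$
The integral converges because $j<w$. Restricting it to $t\le1/e$ shows that $b\ge e^{-a}w^{-j}$. We have $r\ge0$ on $(0,1]$, and
$$\int_0^1t^{a-1}(1-r(t))\,dt=0. \tag{3}$$
Substituting $t=e^{-\theta v}$ and using $e^{\theta v/w}-1\le\theta(e^{v/w}-1)$, we get
$$\int_0^1t^ar(t)\,dt=\frac\theta b\int_0^\infty e^{-av}\left(e^{\theta v/w}-1\right)^jdv\le\frac{\theta^{j+1}}a\le\frac{\gamma^{a+1}}8. \tag{4}$$

Define the linear functional
$$L(u)=\int_0^1t^a(1-r(t))\,u(t)\,dt .$$
We claim that $L(u)\ge0$ for every polynomial $u$ of degree at most $D$ that is nonnegative on $[\gamma/2,1]$. Scale $u$ so that the maximum of $|u|$ on $[0,1]$ is 1, attained at $t_0$. The Markov brothers' inequality [5] gives $|u'|\le2D^2=1/(4\gamma)$ on $[0,1]$. Thus $|u|\ge1/2$ at the points of $[0,1]$ within $2\gamma$ of $t_0$. These include an interval of length $\gamma$ inside $[\gamma,1]$, and there $u\ge1/2$. By (4),
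$$L(u)\ge\frac{\gamma^{a+1}}2-\int_0^{\gamma/2}t^a\,dt-\frac{\gamma^{a+1}}8>0 .$$

On polynomials of degree at most $D$, the evaluations at points of $[\gamma/2,1]$ generate a convex cone. The cone is closed, since the evaluations form a compact set and all take the value 1 on the constant 1. By the claim and the separating hyperplane theorem, $L$ belongs to this cone. So there is a nonnegative measure $\omega$ on $[\gamma/2,1]$ with $L(u)=\int u\,d\omega$ for all $u$ of degree at most $D$. By (4), its mass $L(1)$ lies between $1/(2a+2)$ and 1.

Let $Z=\int t^{-1}d\omega\ge1/(2a+2)$, and let $\nu$ be the distribution of $4wt$ when $t$ is drawn from $d\omega/(Zt)$. Its support lies in $[w^{-2},4w]$, and
$$Z\,B(z)=\int u_z\,d\omega,\qquad\text{where}\quad u_z(t)=\frac{1-e^{-4wzt}}t .$$

Now let $z=y^w\in[1/2,2]$. On $[0,1]$, the function $u_z$ is within $(8w)^{D+2}/(D+2)!\le2^{-D}$ of its Taylor polynomial of degree $D$. Hence $|ZB(z)-L(u_z)|\le3\cdot2^{-D}$. By (3),
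$$L(u_z)=-\int_0^1t^{a-1}(1-r(t))\,e^{-4wzt}\,dt .$$
For $t\ge1$ we have $|r(t)|\le1/b\le2^{O(\log^2w)}$ and $e^{-4wzt}\le e^{-2wt}$. Extending the integral to infinity therefore changes it by at most $2^{-2w}$. After this extension, the substitution $t=v/z$ gives
$$z^a\int_0^\infty t^{a-1}(1-r(t))e^{-4wzt}dt=\int_0^\infty v^{a-1}\left(1-\frac{(yv^{-1/w}-1)^j}b\right)e^{-4wv}dv .$$
The right side is a polynomial in $y$ of degree at most $j$. Let $P$ be this polynomial times $-1/Z$. Then
$$|z^aB(z)-P(y)|\le2^a(2a+2)\left(3\cdot2^{-D}+2^{-2w}\right)\le2^{-w}.\qquad■$$

**Proof of Lemma 5.** We draw long lists of random formulas, and use a fixed-point argument to decide how much of each list to include.

Let $U=W^{d+1}$, and note that $U\le2^{w/20}$. Let $\mathcal V$ be the space of functions of degree at most $d$, and let $\Pi$ be the orthogonal projection onto it. Since $\dim\mathcal V\le U$,
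$$\|\Pi\phi\|_2\le\sqrt U\,\|\phi\|_1\ \text{ for all }\phi,\qquad \sum_A|\hat v(A)|\le\sqrt U\,\|v\|_2\ \text{ for } v\in\mathcal V. \tag{5}$$

*The lists.* For each of the $U$ tuples $I\in\{1,\dots,W\}^{d+1}$, let $x_I$ be the AND of the variables it names. A *random $I$-bundle* is a formula $C=x_I\wedge T\wedge G$, multiplied out into a monotone DNF formula. Here $T$ is a random $(aw-d-1)$-term. Independently, we draw $\lambda$ from $\nu$ and let $G$ be the OR of a Poisson number of random $w$-terms, with mean $\lambda2^w$. The expected value of $C(x)$ is
$$e_I(x)=x_I\,(y/2)^{aw-d-1}B(y^w).$$
Put $N=\mu2^{aw}/U\ge2$. The average of $x_I$ over $I$ is $(y/2)^{d+1}$, so
$$N\sum_Ie_I=\mu\,y^{aw}B(y^w). \tag{6}$$

For a random $m$-term $T$ and independent uniform $x,x'$, Hoeffding's lemma gives
$$\mathbf E\|T\|_1^2=\mathbf E\left(|x\wedge x'|/W\right)^m\le4^{-m}e^{2m^2/W}.$$
Put $\eta=\mu2^{d+1-w/2}$. Since $C\le T$ and $2^{-aw}\le\mu2^{-w}$, every bundle satisfies
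$$\mathbf E\|C\|_1^2\le2\cdot4^{d+1-aw}\le\frac{2\eta^2}{NU}. \tag{7}$$

For each $I$, draw a list $C_{I,1},C_{I,2},\dots$ of $\lceil2N\rceil+1\le3N$ random $I$-bundles, all independently. The following bounds hold in expectation.

1. The bundles have at most $12w\mu2^{(a+1)w}$ terms in all.
2. $\sum_C\|C\|_1\le6\mu$.
3. $\sum_{C,C'}\|CC'\|_1\le18\mu^2$, the sum being over pairs of different list entries.
4. $\max_C\|C\|_1\le3\eta$.
5. $\sum_I\max_k\big\|\Pi\sum_{i\le k}(C_{I,i}-e_I)\big\|_2\le5U\eta$.

The first holds because $\lambda\le4w$. The second and third follow from independence, (6), and (2). The fourth follows by summing (7) over all bundles. For the fifth, fix $I$. Each Fourier coefficient of the partial sums is a martingale in $k$, and (7) bounds the variance of its increments. By Doob's inequality its largest square has expectation at most $4\cdot3N\cdot2\eta^2/(NU)$. Summing over at most $U$ coefficients gives $24\eta^2$ for each $I$.

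By Markov's inequality, we may fix lists for which all five bounds hold when multiplied by 6.

*A family of formulas.* Call $k=(k_I)$ a *grid point* if every $k_I$ is a multiple of $2^{-W}$ in $[0,\lceil2N\rceil]$. For a grid point $k$, let $g_k$ be the OR, over all $I$, of

- the first $\lfloor k_I\rfloor$ bundles of list $I$, and
- the next bundle, ANDed with the condition that $x$, read as a binary number, is among the $(k_I-\lfloor k_I\rfloor)2^W$ largest strings.

Comparison with a constant has a monotone DNF formula with at most $W+1$ terms. So by the first bound, $g_k$ is a monotone DNF formula with at most $\mu2^{(a+2)w}$ terms. Moving one $k_I$ by $2^{-W}$ changes $g_k$ on at most one point. Define
$$\Phi(k)=\Pi\big(1-(1-g_k)e^{\mu p}\big)$$
at grid points, and extend $\Phi$ continuously by multilinear interpolation in each grid cell.

This map is nearly affine. At a grid point, we make four successive replacements in the argument of $\Pi$.

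- Replace $1-(1-g_k)e^{\mu p}$ by $g_k-\mu p$. By the second bound, this costs $O(\mu^2R^2)$ in the 1-norm.
- Replace $g_k$ by the sum of its complete bundles. By the third and fourth bounds, this costs $O(\mu^2+U\eta)$ in the 1-norm.
- Replace that sum by $\sum_I\lfloor k_I\rfloor e_I$. By the fifth bound, this moves the projection by $O(U\eta)$ in the 2-norm.
- Replace each $\lfloor k_I\rfloor$ by $k_I$. By (6) and (2), this costs at most $2\mu/N\le2U\mu2^{-w}$ in the 1-norm.

Using (5), together with $\mu\le2^{-w}$ and $U^{3/2}\eta\le\mu2^{-2w/5}$, we obtain
$$\Big\|\Phi(k)-\Pi\Big(\sum_Ik_Ie_I-\mu p\Big)\Big\|_2=O\big(\mu2^{-2w/5}\big). \tag{8}$$
Interpolation takes convex combinations and reproduces affine maps, so (8) also holds between grid points.

*Finding a zero.* Let $v\in\mathcal V$. Expand $(y/2)v=\frac1W\sum_ix_iv$ into monomials in the $x_i$. Each monomial has between 1 and $d+1$ variables, so it equals $x_I$ for some tuple $I$; fix one such tuple for each monomial. By (5), the absolute values of the coefficients sum to at most $3^d\sqrt U\|v\|_2\le U\|v\|_2$. Thus
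$$(y/2)\,v=\frac1U\sum_I\alpha_I(v)\,x_I,$$
where each $\alpha_I$ is linear and $|\alpha_I(v)|\le U^2\|v\|_2$.

Let $\rho=U^{-2}\ge2^{-w/10}$. For $\|v\|_2\le\rho$, put $k_I(v)=N(1+\alpha_I(v))$, which lies in $[0,2N]$. Then
$$\sum_Ik_I(v)e_I=\mu\,y^{aw}B(y^w)+\mu\,2^dy^{aw-d}B(y^w)\,v .$$
By (8) and Lemma 4, when $\|v\|_2=\rho$ we have
$$\langle\Phi(k(v)),v\rangle\ge\mu\,\mathbf E\big[2^dy^{aw-d}B(y^w)\,v^2\big]-O\big(\mu\rho\,2^{-2w/5}\big).$$
The factor multiplying $v^2$ is nonnegative, and it is at least $2^{-a}/(4w^2)$ at central points. By (5), $v^2\le U\rho^2$ everywhere, so by (2) the central points carry at least half of $\mathbf Ev^2$. The first term is therefore $\Omega(\mu\rho^2/w^2)$, and the inner product is positive.

It follows that $\Phi(k(v))=0$ for some $v$ with $\|v\|_2\le\rho$. Otherwise $v\mapsto-\rho\,\Phi(k(v))/\|\Phi(k(v))\|_2$ would be a continuous map of this ball into itself with no fixed point, contrary to Brouwer's theorem.

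Let $k$ be a corner of a cell containing this $k(v)$, and take $g=g_k$. The formulas at any two corners of the cell differ on at most $U$ points, and $e^{\mu p}\le 2$. By (5),
$$\|\Pi\zeta\|_2=\|\Phi(k)\|_2\le2U^{3/2}2^{-W}\le2^{-W/2}.\qquad■$$

## 4. Hardness of learning

We now show that the advantage in Theorem 1 cannot be improved by more than a constant factor once the target has slightly more than $n$ terms.

**Theorem 6** *For every $\epsilon>0$ there is a $c>0$ such that the following holds for all sufficiently large $n$, with*
$$Q=n^{c\lg n/(\lg\lg n)^2}.$$
*There are a distribution over monotone DNF formulas on $n$ variables with at most $n^{1+\epsilon}$ terms, and a $STAT$ oracle of tolerance $1/Q$ for each formula, such that any algorithm making at most $Q$ queries has error at least*
$$\frac12-\frac{2\lg n}{\sqrt n}$$
*with probability at least $1-1/Q$ over the target and the algorithm's random choices.*

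**Remark.** Every term in these formulas has $O(\log^4n)$ variables. By Occam's razor, an algorithm with unlimited time could therefore learn them to any constant error from $n^{1+\epsilon}\log^{O(1)}n$ random examples. The difficulty is thus of a different kind from that in [2], where the examples do not contain enough information.

**Proof.** Choose an integer $a\ge12$ with $6/(a-3)<\epsilon$, and let $w=\lceil(\lg n)/(a-3)\rceil$. Take $W,d,j,R,p$ from Section 3, and put
$$q=2^{\lfloor w/j\rfloor},\qquad M=\left\lfloor\frac n{Wq}\right\rfloor,\qquad\mu=\frac{\ln2}{Mq^j\,\mathbf Ep}.$$
Then $q=2^{\Theta(w/\log w)}$ exceeds any fixed power of $W$, and $q^j\le2^w$. Also $2^{2w}\le M\le2^{(a-3)w}$ and $MWq=(1-o(1))n$. With (1), this shows that $\mu$ lies in the range allowed by Theorem 2, and that
$$\kappa:=\mu q^jR\le\frac{8w^2R}M\le2^{-3w/2}.$$

Let $g$ and $\zeta$ be given by Theorem 2. We have $-1\le\zeta\le2\mu R\le 1$ and $\mathbf E\zeta\ge-2^{-W/2}$. Hence
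$$\|\zeta\|_1=2\,\mathbf E\max\{\zeta,0\}-\mathbf E\zeta\le5\mu R. \tag{9}$$

Form $M$ disjoint *groups* of $Wq$ variables each, and ignore any variables left over. Arrange each group in $W$ rows, with columns indexed by the field $\mathbb F_q$. A *codeword* is the list of values, at $W$ fixed distinct field elements, of a polynomial over $\mathbb F_q$ of degree less than $j$. There are $q^j$ codewords. Any $j$ positions of a random codeword are uniform and independent, and two different codewords agree in fewer than $j$ positions.

The secret of a group is a list $\pi=(\pi_1,\dots,\pi_W)$ of independent uniform permutations of $\mathbb F_q$. Each codeword $u$ selects the *window*
$$x^u=\big(x_{1,\pi_1(u_1)},\dots,x_{W,\pi_W(u_W)}\big).$$
The groups have independent secrets. The target $f$ is the OR of $g(x^u)$ over all windows of all groups. Its number of terms is at most
$$Mq^j\mu\,2^{(a+2)w}\le8w^22^{(a+2)w}=O\big(n^{1+6/(a-3)}\big),$$
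which is at most $n^{1+\epsilon}$ for large $n$.

For a single group, write $\zeta_u=\zeta(x^u)$ and define
$$H=\mu\sum_up(x^u),\qquad F_\pi=\prod_u\big(1-g(x^u)\big)=e^{-H}\prod_u(1+\zeta_u).$$
Note that $|H|\le\kappa$.

**Claim 1** *The function $H$ does not depend on $\pi$. Its mean is $(\ln2)/M$, and*
$$\operatorname{Var}H\le\frac94\cdot\frac{(a+1)^2w^2}{Wq}(\mathbf EH)^2 .$$

**Proof.** Let $\Sigma_r$ be the sum of $2x_{r,b}-1$ over the $q$ entries of row $r$. Since $p$ has degree at most $j$ and any $j$ positions of a random codeword are independent,
$$H=\mu\sum_A\hat p(A)\,q^{j-|A|}\prod_{r\in A}\Sigma_r .$$
This does not involve $\pi$. The products are orthogonal and have squared norms $q^{|A|}$. So $\mathbf EH=\mu q^j\mathbf Ep$ and $\operatorname{Var}H\le\mu^2q^{2j-1}\operatorname{Var}p$. Now apply (1). ■

**Claim 2** *For every fixed function $\phi$ of a group's variables with $|\phi|\le1$,*
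$$\mathbf E_\pi\big|\langle\phi,F_\pi-e^{-H}\rangle\big|\le2^{-\Omega(w^2/\log^2w)} .$$

**Proof.** Let $\psi=\phi e^{-H}$. It does not depend on $\pi$, and $|\psi|\le2$. Let $K=\lfloor d/(2j)\rfloor=\Theta(w/\log^2w)$. Order the codewords, and for a set $J$ of codewords write $\zeta_J=\prod_{u\in J}\zeta_u$. Grouping the large sets by their first $K+1$ elements gives
$$\prod_u(1+\zeta_u)-1=\sum_{1\le|J|\le K}\zeta_J+\sum_{|J|=K+1}\zeta_J\prod_{u>\max J}(1+\zeta_u). \tag{10}$$
We bound the inner product of $\psi$ with each sum. In both cases we use the fact that a window of $J$ shares at most $Kj\le d/2$ of its variables with the other windows of $J$.

Consider first the sets of size $K+1$. Once the shared variables are fixed, the factors of $\zeta_J$ are independent. Fixing at most $d/2$ variables multiplies the mean of $|\zeta|$ by at most $2^{d/2}$. So (9) gives $\|\zeta_J\|_1\le(5\cdot2^{d/2}\mu R)^{K+1}$. The trailing products in (10) lie between 0 and $e^\kappa\le2$, and there are at most $q^{j(K+1)}$ such sets. For every $\pi$, the second sum therefore contributes at most
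$$4\big(5\cdot2^{d/2}\kappa\big)^{K+1}\le4\cdot2^{-w(K+1)} .$$

Now let $1\le|J|\le K$, and expand each factor of $\zeta_J$ in its Fourier series. A choice of sets of rows $(A_u)_{u\in J}$ contributes $\prod_u\hat\zeta(A_u)$ times a character $\chi_S$, where $S$ is the symmetric difference of the chosen sets of variables. Unshared variables cannot cancel, so
$$|S|\ge\sum_{u:\,|A_u|>d}\frac{|A_u|}2 .$$
As $\pi$ varies, $S$ is uniform over the sets with certain fixed row counts $s_r\le K$. There are $\prod_r\binom q{s_r}\ge(q/K)^{|S|}$ such sets. By the Cauchy–Schwarz inequality and Parseval's identity,
$$\mathbf E_\pi|\hat\psi(S)|\le2(K/q)^{|S|/2}.$$
Summing over the choices of $(A_u)$ gives $\mathbf E_\pi|\langle\psi,\zeta_J\rangle|\le2\xi^{|J|}$, where
$$\xi=\sum_{|A|\le d}|\hat\zeta(A)|+\sum_{|A|>d}|\hat\zeta(A)|\,(K/q)^{|A|/4}.$$
We have $|\hat\zeta(A)|\le1$ for all $A$, and $W(K/q)^{1/4}\le q^{-1/5}$. By Theorem 2 and the bound $q^d\le2^{w^2}$,
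$$\xi\le W^{d+1}2^{-W/2}+\sum_{i>d}q^{-i/5}\le q^{-d/5}.$$
The first sum in (10) thus contributes at most $2\sum_{\ell\ge1}(q^j\xi)^\ell\le4\cdot2^wq^{-d/5}$ in expectation. Both $wK$ and $d\lg q$ are $\Omega(w^2/\log^2w)$, which proves the claim. ■

Write $F_i$ and $H_i$ for the functions belonging to group $i$, and put
$$F=1-f=\prod_iF_i,\qquad\bar F=\prod_ie^{-H_i}.$$
The function $\bar F$ is the same for every target. The last claim says that it is close to $1/2$, and that a fixed query is unlikely to distinguish it from $F$.

**Claim 3** *We have $\|\bar F-1/2\|_1\le1.6(\lg n)/\sqrt n$. Moreover, there is a $\delta=2^{-\Omega(w^2/\log^2w)}$ such that every fixed $\phi:\{0,1\}^n\to[-1,1]$ satisfies $\mathbf E|\langle\phi,F-\bar F\rangle|\le\delta$, the expectation being over the target.*

**Proof.** Let $Y=\sum_i(H_i-\mathbf EH_i)$, so that $\bar F=e^{-Y}/2$. For large $n$ we have $(a+1)w\le1.5\lg n$. Claim 1 then gives
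$$\operatorname{Var}Y\le\frac94\cdot\frac{(1.5\lg n)^2(\ln2)^2}{MWq}\le\frac{2.5\lg^2n}n .$$
The summands of $Y$ are independent and at most $2\kappa$ in absolute value. Using $e^t\le1+t+t^2$ for $|t|\le1$, we get $\mathbf Ee^{-2Y}\le e^{4\operatorname{Var}Y}$. Since $\mathbf Ee^{-Y}\ge1$,
$$\|\bar F-1/2\|_1\le\tfrac12\|e^{-Y}-1\|_2\le\tfrac12\sqrt{e^{4\operatorname{Var}Y}-1}\le\frac{1.6\lg n}{\sqrt n}.$$

For the second statement, write
$$F-\bar F=\sum_i\Big(\prod_{l<i}e^{-H_l}\Big)\big(F_i-e^{-H_i}\big)\Big(\prod_{l>i}F_l\Big).$$
Claim 1 implies $\mathbf EH^2\le2(\mathbf EH)^2\le\mathbf EH$, and so $\mathbf Ee^{-H}\le1$. In the $i$th summand, fix the secrets of the other groups, and average $\phi$ times the two outer products over the variables outside group $i$. The result is a function of group $i$ that is bounded by 1 and does not depend on that group's secret. Apply Claim 2 and sum over the $M\le2^{aw}$ groups. ■

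With these claims we can finish the proof. Since $w=\Theta(\log n)$, we may choose $c$ so that $\delta\le Q^{-3}/3$. The exact answer to a query $\psi$ is
$$\mathbf E\,\psi(x,1)+\big\langle\psi(\cdot,0)-\psi(\cdot,1),\,F\big\rangle .$$
Its *default answer* is the same expression with $\bar F$ in place of $F$. Our oracle returns the default answer whenever this is within $1/Q$ of the exact one, and returns the exact answer otherwise.

Fix the algorithm's random choices and run it on default answers, for at most $Q$ queries. This yields a list of queries and a hypothesis $h$ that do not depend on the target. (If the run produces no hypothesis, choose $h$ arbitrarily.) By Claim 3 and Markov's inequality, the following both hold except with probability $2Q^2\delta+Q\delta\le1/Q$:

1. Every default answer in the list is within $1/Q$ of the exact one.
2. $|\langle2h-1,F-\bar F\rangle|\le1/Q$.

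In that case the real run is the default run, and its error is
$$\frac12+\Big\langle2h-1,\,F-\frac12\Big\rangle\ge\frac12-\frac{1.6\lg n}{\sqrt n}-\frac1Q\ge\frac12-\frac{2\lg n}{\sqrt n}.\qquad■$$

The same targets handle formulas with fewer terms than variables.

**Corollary 7** *For every $\epsilon>0$ there is a $c>0$ such that the following holds for all sufficiently large $s$ and all $n\ge s$, with $Q=s^{c\lg s/(\lg\lg s)^2}$. No algorithm making at most $Q$ statistical queries of tolerance $1/Q$ can guarantee, with probability greater than $1/Q$, advantage $s^{-1/2+\epsilon}$ on monotone DNF formulas with at most $s$ terms.*

**Proof.** Apply Theorem 6 to the first $n'=\lfloor s^{1/(1+\epsilon)}\rfloor$ variables. Averaging queries and hypotheses over the other variables changes neither exact answers nor errors. For large $s$ we have $2(\lg n')/\sqrt{n'}<s^{-1/2+\epsilon}$. ■

Here $Q$ is superpolynomial in $n$ once $\log s=\omega(\sqrt{\log n}\,\log\log n)$. From that point up to $s=n$, Theorem 1 and Corollary 7 show that the best advantage of a polynomial-time statistical query algorithm is $s^{-1/2+o(1)}$. For $\log s=O(\sqrt{\log n})$, by contrast, any constant error is achievable [14].

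## 5. Conclusions

For efficient statistical query algorithms under the uniform distribution, monotone DNF formulas with $n^{1+\epsilon}$ terms are as hard to predict as arbitrary monotone functions, up to a constant factor in the advantage. The best of the constants, the single variables, and the majority function remains an optimal hypothesis in this sense until the learner has nearly enough queries to learn the formula to any constant error.

Two factors of $\log\log n$ separate the exponent in Theorem 6 from the $O(\log n)$ that suffices for accurate learning. One comes from the degree $j$ in Lemma 3, and the other from the $W^{d+1}$ lists in Lemma 5. We do not know whether either is necessary.

The main remaining question concerns algorithms that use random examples in other ways. Our theorem does not apply to them. It would be interesting to learn the targets of Section 4 efficiently, or to derive their hardness from a standard cryptographic assumption.

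## Appendix

**Proof of Lemma 4.** By Lemma 3, $|P(y)|\le2^a+1$ when $|y-1|\le1/(2w)$. A polynomial of degree at most $j$ that is bounded by 1 on $[-1,1]$ is bounded by $(2|t|)^j$ at every $|t|\ge1$, by the extremal property of the Chebyshev polynomials [5]. After rescaling, this gives $|P(y)|\le(2^a+1)(4w)^j=R$ on $[0,2]$.

Splitting into central and noncentral points and using (2),
$$\|p-y^{aw}B(y^w)\|_2\le2^{-w}+(R+2^{aw})\sqrt{2e^{-w^2/8}}\le2^{1-w}.$$

The function $B$ is increasing and concave, with $B(0)=0$. So for every $z\ge0$, the ratio $z^aB(z)/B(1)$ lies between 1 and $z^{a+1}$. With $m=(a+1)w$, this gives
$$|y^{aw}B(y^w)-B(1)|\le B(1)\,|y^m-1| .$$
We have $\mathbf Ey^m\ge1$ by convexity, so (2) yields
$$\|y^m-1\|_2^2\le e^{2m^2/W}-1=(2+o(1))\frac{m^2}W .$$
Since $B(1)\ge1/(4w^2)$, the error $2^{1-w}$ is negligible in comparison, and
$$\|p-B(1)\|_2^2\le(2+o(1))\frac{m^2}WB(1)^2 .$$
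As $m^2/W\to0$, it follows that $\mathbf Ep=(1+o(1))B(1)$. Together with $B(1)\le1$ and $\operatorname{Var}p\le\|p-B(1)\|_2^2$, this gives both parts of (1) for large $w$. ■
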